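\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\bf Equality conditions at a single degenerate point in variational problems with delay: sharp smoothness and a converse}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\emph{We study strong and weak local minima of a variational problem with delay at an instant where the Weierstrass condition degenerates along vectors having zero as a convex combination. Corners and endpoints are excluded. For two such vectors, Mardanov, Melikov and Hajiyeva obtained one scalar equality. We obtain a vector equality and symmetry relations that also involve the other zeros of the excess function, even if the degeneracy occurs at this instant only. For integrands of class $C^{1,\alpha}$ and sufficiently smooth minima, these equalities are necessary exactly when $\alpha>(\sqrt5-1)/2$. They follow from an estimate which assumes no degeneracy and has the best possible exponent. For smooth coercive problems with a constant-rank degeneracy of order $2k$ along finitely many curves, three groups of expressions must vanish to the orders $k$, $k$ and $\lceil k/2\rceil$. Once a quadratic penalty is added to the functional, this is also sufficient for a strong minimum under variations near the instants considered.}

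\section{Introduction and problem statement}

We study the problem
\begin{equation}\label{P1}
S(x)=\int_{t_0}^{t_1}L(t,x(t),x(t-h),\dot x(t),\dot x(t-h))\,dt\to\min,
\end{equation}
\begin{equation}\label{P2}
x(t)=\varphi(t),\quad t\in[t_0-h,t_0],\qquad x(t_1)=x^*\in\R^n,
\end{equation}
where $0<h<t_1-t_0$, and $L(t,x,y,\dot x,\dot y)$ and $\varphi$ are of class $C^1$. A continuous, piecewise $C^1$ function satisfying \eqref{P2} is \emph{admissible}. It is an \emph{extremal} if the first variation of $S$ vanishes at it. An admissible $\bar x$ is a \emph{local minimum of radius} $R\in(0,\infty]$ if, for some $\delta>0$, we have $S(x)\ge S(\bar x)$ for all admissible $x$ with $\|x-\bar x\|_C\le\delta$ and $\|\dot x-\dot{\bar x}\|_{L_\infty}<R$. A strong local minimum corresponds to $R=\infty$, and a weak one to some $R>0$.

We shall vary $\bar x$ at several instants at once. Put $\theta_j=\theta_1+(j-1)h$, and suppose that $\theta_1,\dots,\theta_N\in(t_0,t_1)$ and $\theta_{N+1}\ne t_1$. The \emph{ends} of this set of points are $\theta_0$ and, if $\theta_{N+1}<t_1$, also $\theta_{N+1}$. We call $\theta_1,\dots,\theta_N$ a \emph{chain} if $\bar x$ is $C^1$ near these points and near the ends. The chain is \emph{full} if $\theta_0<t_0$ and $\theta_{N+1}>t_1$. For a full chain, smoothness near the ends is an assumption on $\varphi$ alone.

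Fix a chain and a small interval $J=[-r,r]$. For $s\in J$ and $X,V\in\R^d=(\R^n)^N$ put
\begin{equation}\label{F}
F(s,X,V)=\sum_{1\le j\le N+1,\ \theta_j<t_1}L(\theta_j+s,X_j,X_{j-1},V_j,V_{j-1}),
\end{equation}
where $X_j=\bar x(\theta_j+s)$ and $V_j=\dot{\bar x}(\theta_j+s)$ if $\theta_j$ is an end. This is a local form of the usual reduction to a problem without delay \cite{Gu}. Let $\bar X(s)=(\bar x(\theta_j+s))_{j=1}^N$ and $U=\dot{\bar X}$. A bar over $F$ or its derivatives means evaluation at $(s,\bar X(s),U(s))$. Define
\begin{equation}\label{EG}
\begin{aligned}
E(s,\xi)&=F(s,\bar X(s),U(s)+\xi)-\bar F(s)-\bar F_V(s)\cdot\xi,\\
G(s,\xi)&=F_X(s,\bar X(s),U(s)+\xi)-\bar F_X(s),\\
[\xi,\eta]_s&=\xi\cdot G(s,\eta)-\eta\cdot G(s,\xi),
\end{aligned}
\end{equation}
and let $B=\{\xi\in\R^d:\max_j|\xi_j|<R\}$ and $Z=\{\xi\in B:E(0,\xi)=0\}$. The Weierstrass condition says that $E\ge0$ on $B$. It degenerates at the chain if $Z\neq\{0\}$.

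Vectors $\xi^1,\dots,\xi^\nu$ with weights $\lambda_i>0$ form a \emph{balanced family} if $\sum\lambda_i=1$ and $\sum\lambda_i\xi^i=0$. For such a family we write
\begin{equation}\label{em}
e(s)=\sum_i\lambda_iE(s,\xi^i),\qquad m(s)=\sum_i\lambda_iG(s,\xi^i).
\end{equation}

In this notation, the closest earlier results are the following.

(a) Mardanov, Melikov and Hajiyeva \cite{MMH} (see also \cite{MM25}) take $N=1$, $\theta_1\in(t_0,t_1-h)$, and a balanced pair $\xi^1$, $\xi^2=\frac{\lambda}{\lambda-1}\xi^1$ in $Z$. Their equality $M(\bar L_x)+M(\bar L_y)=0$ reads
\begin{equation}\label{old}
\xi^1\cdot m(0)=(1-\lambda)[\xi^1,\xi^2]_0=0 .
\end{equation}
They prove it when the degeneracy persists on an interval \cite[Theorem 5.1]{MMH}. They also prove it at a single point, if $L_{\dot x},L_{\dot y}\in C^1$, $\varphi\in C^2$, and $\bar x\in C^2$ near $\theta_0,\theta_1,\theta_2$ \cite[Theorems 6.1(ii), 6.2(ii)]{MMH}. The problem without delay is treated in \cite{MMM}.

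(b) For strong minima without delay, the generalized Euler equation of Avakov and Magaril-Il'yaev \cite[Theorem 2]{AM} gives $m=0$ almost everywhere on an interval of degeneracy.

(c) Relations of the form $[\xi,\eta]=0$ along singular arcs go back to Goh \cite{Go}. See \cite{GK} for the theory of singular controls and \cite{MM17} for delayed controls. Second-order conditions of integral form that use large changes of the control are given in \cite{Lo,Io}.

A condition that holds almost everywhere says nothing about an isolated instant of degeneracy. Our aim is to determine which equalities do hold at such an instant. For every balanced family in $Z$ we obtain
\begin{equation}\label{new1}
m(0)=0,
\end{equation}
\begin{equation}\label{new2}
[\xi^i,\eta]_0=0\quad\text{for all $i$ and all }\eta\in Z .
\end{equation}
Here $\eta$ need not belong to any balanced family.

These equalities require some smoothness. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. A function is of class $C^{1,\omega}$ if on each compact set its first derivatives have modulus of continuity $C\omega$. For $\omega(u)=u^\alpha$ we write $C^{1,\alpha}$. Every $C^1$ function is of class $C^{1,\omega}$ for some $\omega$: sum, with small weights, its moduli on an increasing sequence of compact sets. We use two hypotheses.

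\smallskip
$(H_\omega)$\quad $L\in C^{1,\omega}$, and $\dot{\bar x}$ is Lipschitz near the points of the chain and of class $C^{1,\omega}$ near its ends.

$(H_*)$\quad $L\in C^{1,1}$, and $\bar x\in C^2$ near the ends of the chain.
\smallskip

We prove \eqref{new1} and \eqref{new2} under $(H_*)$, and also under $(H_\omega)$ if
\begin{equation}\label{crit}
\liminf_{u\to+0}\frac{\omega(u\,\omega(u))}{u}=0 .
\end{equation}
For every modulus that violates \eqref{crit}, each of the two equalities can fail. For $\omega(u)=u^\alpha$, condition \eqref{crit} means $\alpha>(\sqrt5-1)/2$.

The variations in \cite{MMH} are supported on one short interval. We combine short broken lines with a much smaller displacement spread over a fixed interval. A similar combination of needle and weak variations is used in the second-order theory of broken extremals \cite{MO}.

Section 2 introduces the variations, and Section 3 estimates the increment of the functional. Section 4 proves the equalities and a quantitative version that assumes no degeneracy. Section 5 treats degeneracy of order $2k$, from an isolated point with $k=1$ to an interval with $k=\infty$, and proves a converse. Section 6 proves sharpness, and Section 7 contains examples.

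\section{Special variations of the extremal and auxiliary lemmas}

We take $r<h/2$ so small that $\theta_j+J\subset(t_0,t_1)$ for $1\le j\le N$, that $t_1\notin\theta_{N+1}+J$, and that $\bar x$ has the assumed smoothness on the corresponding intervals $\theta_j+J$. Let $q:J\to\R^d$ be continuous and piecewise $C^1$, with $q(\pm r)=0$. Put $x(\theta_j+s)=\bar x(\theta_j+s)+q_j(s)$ for $1\le j\le N$, and $x=\bar x$ elsewhere. If $\bar x$ is an extremal, subtracting the first variation gives
\begin{equation}\label{inc}
\Delta(q):=S(x)-S(\bar x)=\int_JD(s,q(s),\dot q(s))\,ds,
\end{equation}
where
\[
D(s,q,\xi)=F(s,\bar X+q,U+\xi)-\bar F-\bar F_X\cdot q-\bar F_V\cdot\xi .
\]
Let $L\in C^{1,\omega}$. For bounded $q,\xi$ the mean value theorem gives
\begin{equation}\label{rem1}
|D(s,q,\xi)-E(s,\xi)-q\cdot G(s,\xi)|\le C|q|\,\omega(|q|),
\end{equation}
\begin{equation}\label{rem2}
|D(s,q,\xi)|\le C(|q|+|\xi|)\,\omega(|q|+|\xi|).
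\end{equation}
Under $(H_*)$ we take $\omega(u)=u$. By concavity, every modulus satisfies $\omega(au)\le a\omega(u)$ for $a\ge1$, and $u\le C\omega(u)$ for bounded $u$.

In Sections 2--4, $\bar x$ is a local minimum of radius $R$. Minimality is used only through the inequality $\Delta(q)\ge0$ for uniformly small $q$ whose derivative lies in a compact subset of $B$.

\textbf{Lemma 2.1.} We have $E(s,\xi)\ge0$ for $|s|<r$ and $\xi\in B$. If $\bar x\in C^2$ near the ends of the chain, then for each $v\in\R^d$ the function $f_v(s)=E(s,v-U(s))$ is of class $C^1$, and
\begin{equation}\label{fv}
f_v'(s)=F_s(s,\bar X,v)+F_X(s,\bar X,v)\cdot U-\bar F_X\cdot v-\bar F_s .
\end{equation}

\textbf{Proof.} Let $q=0$ on $[-r,s]$, let $\dot q=\xi$ on $[s,s+\varepsilon]$, and let $q$ be affine on $[s+\varepsilon,r]$. By \eqref{rem1} and \eqref{rem2}, $\Delta(q)=\varepsilon E(s,\xi)+o(\varepsilon)$. This proves the first assertion.

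Under the additional assumption, $F\in C^1$. The Euler equation says that $\bar F_V\in C^1$ and $\frac d{ds}\bar F_V=\bar F_X$. For smooth $\zeta$ with $\zeta(\pm r)=0$, the functions $\bar X\circ(\mathrm{id}+\mu\zeta)^{-1}$ tend to $\bar X$ in $C^1$ as $\mu\to0$. Hence
\[
\int_JF\Big(s+\mu\zeta,\bar X,\frac{U}{1+\mu\dot\zeta}\Big)(1+\mu\dot\zeta)\,ds
\]
has a local minimum at $\mu=0$. Differentiation in $\mu$ gives the classical Du Bois-Reymond equation: $\bar F-\bar F_V\cdot U$ is of class $C^1$ with derivative $\bar F_s$. Since
\[
f_v=F(s,\bar X,v)-\bar F_V\cdot v-(\bar F-\bar F_V\cdot U),
\]
formula \eqref{fv} follows. \qed

A \emph{broken line} $P:[0,T]\to\R^d$ starts at a point $z$ and moves successively with velocities $v_1,\dots,v_l$ for times $\tau_1,\dots,\tau_l$, where $T=\sum\tau_i$.

\textbf{Lemma 2.2.} Fix $s_0$, and put $a=\sum\tau_iv_i$ and $g=\sum\tau_iG(s_0,v_i)$. Then
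\begin{equation}\label{area}
\mathcal A(P):=\int_0^TP\cdot G(s_0,\dot P)\,du=z\cdot g+\frac12\,a\cdot g+\frac12\sum_{i<j}\tau_i\tau_j[v_i,v_j]_{s_0}.
\end{equation}

\textbf{Proof.} With $a_i=\tau_iv_i$ and $g_i=\tau_iG(s_0,v_i)$, the integral equals $z\cdot g+\sum_{i<j}a_i\cdot g_j+\frac12\sum_ia_i\cdot g_i$. Subtracting $z\cdot g+\frac12a\cdot g$ leaves $\frac12\sum_{i<j}(a_i\cdot g_j-a_j\cdot g_i)$. \qed

Reversing the order of the links changes the sign of the last sum in \eqref{area} and preserves the other terms.

\section{Estimates for the increment of the functional}

Fix a compact set $\mathcal K\subset B$ containing $0$, and put $C_0=1+\max_{\mathcal K}|\xi|$.

\textbf{Lemma 3.1.} Assume $(H_\omega)$ or $(H_*)$. There are $C,\varepsilon_0>0$ and a modulus $\sigma$, equal to $\omega$ under $(H_\omega)$, with the following property. Let $|s_0|\le r/4$ and $0\le\tau\le\varepsilon\le\varepsilon_0$. Let $P$ be a broken line with velocities in $\mathcal K$, with $T\le2\varepsilon$ and $|P(0)|,|P(T)|\le C_0\tau$. Then
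\begin{equation}\label{master}
2\int_0^TE(s_0,\dot P)\,du+\mathcal A(P)\ge-C\big(\varepsilon^2\sigma(\varepsilon)+\tau\omega(\tau)\big).
\end{equation}

\textbf{Proof.} The functions $U(s)$, $f_v'(s)$ and $G(s,v-U(s))$ have a common modulus of continuity $C\sigma$ in $s$, uniformly for $v\in U(J)+\mathcal K$. Under $(H_\omega)$ we may take $\sigma=\omega$ by \eqref{fv}, because $F\in C^{1,\omega}$ and $U$ is Lipschitz. In both cases $\omega\le C\sigma$ near $0$.

Choose $\varepsilon_0\le r/8$ so small that $\xi+U(s_0)-U(s)$ stays in a compact subset of $B$ for $\xi\in\mathcal K$ and $|s-s_0|\le2\varepsilon_0$. For $v=U(s_0)+\xi$ and $0\le u\le2\varepsilon$, Lemma 2.1 gives $f_v(s_0-u)\ge0$. Therefore
\begin{equation}\label{flat}
f_v(s_0+u)\le f_v(s_0+u)+f_v(s_0-u)\le2E(s_0,\xi)+C\varepsilon\sigma(\varepsilon).
\end{equation}
Nonnegativity is used here in the same way as in Glaeser's inequality \cite{Gl}.

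Define
\[
q(s_0+u)=P(u)+W(u),\qquad W(u)=\int_0^u\big(U(s_0)-U(s_0+u')\big)du',\qquad 0\le u\le T,
\]
and extend $q$ affinely to the two remaining parts of $J$, with $q(\pm r)=0$. On $[s_0,s_0+T]$ we have $U+\dot q=U(s_0)+\dot P$, $|q|\le C\varepsilon$ and $|W|\le C\varepsilon\sigma(\varepsilon)$. By \eqref{rem1} and \eqref{flat}, on this interval
\[
D(s,q,\dot q)\le2E(s_0,\dot P)+P\cdot G(s_0,\dot P)+C\varepsilon\sigma(\varepsilon).
\]

The remaining parts have length at least $r/2$. On them $|q|+|\dot q|\le C(\tau+w)$, where $w=|W(T)|$. By \eqref{rem2} they contribute at most $C(\tau\omega(\tau)+w\omega(w))$. Under $(H_\omega)$ we have $w\le C\varepsilon^2$. Under $(H_*)$ we have $w\omega(w)=w^2\le C\varepsilon^2\sigma(\varepsilon)^2$. In both cases $w\omega(w)\le C\varepsilon^2\sigma(\varepsilon)$. If $\varepsilon_0$ is small enough, then $\Delta(q)\ge0$, which gives \eqref{master}. \qed

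\textbf{Lemma 3.2.} Assume $(H_\omega)$ or $(H_*)$. Let $\xi^1,\dots,\xi^\nu\in\mathcal K$ be a balanced family, let $\eta\in\mathcal K$, $|s_0|\le r/4$ and $0<\tau\le\varepsilon\le\varepsilon_0$. Then
\begin{equation}\label{est1}
\lambda_i\lambda_j\big|[\xi^i,\xi^j]_{s_0}\big|\le C\Big(\frac{e(s_0)}{\varepsilon}+\sigma(\varepsilon)\Big),
\end{equation}
\begin{equation}\label{est2}
|m(s_0)|+\lambda_i\big|[\xi^i,\eta]_{s_0}\big|\le C\Big(\frac{e(s_0)+\varepsilon\sigma(\varepsilon)}{\tau}+\frac{E(s_0,\eta)+\omega(\tau)}{\varepsilon}\Big).
\end{equation}
The constant $C$ is independent of the family and of $\eta,s_0,\tau,\varepsilon$.

\textbf{Proof.} We omit $s_0$ and put $\rho=\varepsilon e+\varepsilon^2\sigma(\varepsilon)$. For an ordering $\pi$ of the family, let $a_\pi$ be half the sum of $\lambda_i\lambda_j[\xi^i,\xi^j]$ over the pairs in which $i$ precedes $j$. The broken line that starts at $z$ and uses the velocities $\xi^i$ in this order for the times $\varepsilon\lambda_i$ returns to $z$. By Lemma 2.2,
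\begin{equation}\label{loop}
\mathcal A=\varepsilon z\cdot m+\varepsilon^2a_\pi .
\end{equation}
Take $z=0$, and apply Lemma 3.1 with $\tau=0$ to $\pi$ and to the reverse ordering. We get $\varepsilon^2|a_\pi|\le C\rho$. Interchanging two adjacent indices $i,j$ changes $a_\pi$ by $\pm\lambda_i\lambda_j[\xi^i,\xi^j]$. This proves \eqref{est1}.

Next take $z$ with $|z|=\tau$ and $z\cdot m=-\tau|m|$. Then \eqref{loop} and Lemma 3.1 give
\begin{equation}\label{mest}
\varepsilon\tau|m|\le C(\rho+\tau\omega(\tau)).
\end{equation}

Finally, take $z=0$ and an ordering that begins with $i$. After the first link insert a link with velocity $\eta$ and duration $\tau$. This broken line ends at $\tau\eta$, and so does the one with the reverse order of links. Since $\sum_j\lambda_j[\eta,\xi^j]=\eta\cdot m$, Lemma 2.2 gives for these two lines
\[
\mathcal A=\frac\tau2\,\eta\cdot\big(\varepsilon m+\tau G(\eta)\big)\pm\Big(\varepsilon^2a_\pi+\varepsilon\tau\lambda_i[\xi^i,\eta]+\frac{\varepsilon\tau}2\,\eta\cdot m\Big).
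\]
Apply Lemma 3.1 to both. Using \eqref{mest}, $\varepsilon^2|a_\pi|\le C\rho$ and $\tau^2\le C\tau\omega(\tau)$, we obtain
\[
\varepsilon\tau\lambda_i\big|[\xi^i,\eta]\big|\le C\big(\rho+\tau E(\eta)+\tau\omega(\tau)\big).
\]
Together with \eqref{mest}, this is \eqref{est2}. \qed

The next lemma needs neither of the two hypotheses.

\textbf{Lemma 3.3.} Let $L\in C^{1,\omega}$. Let a balanced family $\xi^i(s)\in B$, $\lambda_i(s)$ depend continuously on $s\in J$, and define $e,m$ by \eqref{em}. For all small $\tau>0$ and all $[a,b]\subset[-r/2,r/2]$,
\begin{equation}\label{intest}
\tau\Big|\int_a^bm(s)\,ds\Big|\le\int_a^be(s)\,ds+C\tau\omega(\tau).
\end{equation}

\textbf{Proof.} Let $|z|=\tau$. Divide $[a,b]$ into equal cells. On each cell let $q$ be the closed broken line that starts at $z$ and is built from the family at the left end of the cell. Extend $q$ affinely to $J$, with $q(\pm r)=0$. As the cells shrink, the integral of $D$ over $[a,b]$ tends to $\int_a^b\sum_i\lambda_iD(s,z,\xi^i)\,ds$. By \eqref{rem1} and \eqref{rem2},
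\[
0\le\int_a^b(e+z\cdot m)\,ds+C\tau\omega(\tau).
\]
It remains to choose the direction of $z$. \qed

\section{Necessary conditions under degeneracy at a point or on an interval}

\textbf{Theorem 4.1.} Let $\bar x$ be a local minimum of radius $R\in(0,\infty]$ in problem \eqref{P1}, \eqref{P2}. Fix a chain, and let $\xi^1,\dots,\xi^\nu\in Z$ be a balanced family.

(i) Suppose that $(H_*)$ holds, or that $(H_\omega)$ holds with a modulus satisfying \eqref{crit}. Then
\[
\sum_i\lambda_iG(0,\xi^i)=0,\qquad [\xi^i,\eta]_0=0\quad\text{for all $i$ and all }\eta\in Z .
\]

(ii) If $(H_\omega)$ holds with an arbitrary modulus, then $[\xi^i,\xi^j]_0=0$ for all $i,j$.

(iii) If $E(s,\xi^i)=0$ for all $i$ and all $s$ near $0$, then $m(0)=0$ and $[\xi^i,\xi^j]_0=0$ for all $i,j$, with no additional smoothness.

\textbf{Proof.} (i) Use \eqref{est2} with $s_0=0$ and $e(0)=E(0,\eta)=0$. Under $(H_*)$ take $\tau=\varepsilon\sqrt{\sigma(\varepsilon)}$. The right side is then $2C\sqrt{\sigma(\varepsilon)}$, which tends to $0$.

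Under $(H_\omega)$ fix $a\ge1$ and take $\tau=a\varepsilon\omega(\varepsilon)$, so that $\tau\le\varepsilon$ for small $\varepsilon$. The right side is at most
\[
C\Big(\frac1a+a\,\frac{\omega(\varepsilon\omega(\varepsilon))}{\varepsilon}\Big).
\]
Let $\varepsilon\to0$ along a sequence given by \eqref{crit}, and then let $a\to\infty$.

(ii) Let $\varepsilon\to0$ in \eqref{est1}.

(iii) Let $\tau\to0$ in \eqref{intest} after dividing by $\tau$. The integral of $m$ over every interval near $0$ vanishes, so $m(0)=0$. Now let $q$ be the closed broken line from \eqref{loop} with $z=0$ on $[0,\varepsilon]$, extended by zero. By \eqref{rem1}, $\Delta(q)=\varepsilon^2a_\pi+o(\varepsilon^2)$. Thus $a_\pi\ge0$ for every ordering. Reversal gives $a_\pi=0$, and an adjacent interchange gives $[\xi^i,\xi^j]_0=0$. \qed

\textbf{Remark 4.1.} For $N=1$ and $\nu=2$, part (iii) contains Theorem 5.1 of \cite{MMH}, by \eqref{old}. Part (ii) contains its Theorems 6.1(ii) and 6.2(ii), without the differentiability of $L_{\dot x}$ and $L_{\dot y}$. These two parts are of the types (a)--(c) recalled in Section 1. The main new statement is part (i).

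We now drop the assumption of degeneracy.

\textbf{Theorem 4.2.} Let $\bar x$ be a local minimum of radius $R$, and let $(H_\omega)$ hold with $\omega(u)=u^\alpha$, $0<\alpha\le1$. For every compact $\mathcal K\subset B$ containing $0$ there is $C$ such that, for all $|s|\le r/4$, all balanced families in $\mathcal K$ and all $\eta\in\mathcal K$,
\begin{equation}\label{q1}
\lambda_i\lambda_j\big|[\xi^i,\xi^j]_s\big|\le Ce(s)^{\alpha/(1+\alpha)},
\end{equation}
and, if $\alpha>(\sqrt5-1)/2$,
\begin{equation}\label{q2}
|m(s)|+\lambda_i\big|[\xi^i,\eta]_s\big|\le C\big(e(s)+E(s,\eta)\big)^\beta,\qquad\beta=\frac{\alpha^2+\alpha-1}{(1+\alpha)^2}.
\end{equation}
In particular, $|m(s)|^4\le C^4e(s)$ when $\alpha=1$.

\textbf{Proof.} For \eqref{q1} take $\varepsilon=e(s)^{1/(1+\alpha)}$ in \eqref{est1}. For \eqref{q2} put $\bar e=e(s)+E(s,\eta)$, and take $\varepsilon=\bar e^{1/(1+\alpha)}$ and $\tau=\varepsilon^{(2+\alpha)/(1+\alpha)}$ in \eqref{est2}. We may assume $\varepsilon_0\le1$. For $0<\varepsilon\le\varepsilon_0$ we then have $\tau\le\varepsilon$ and
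\[
\bar e/\varepsilon\le\bar e/\tau=\varepsilon^{1+\alpha}/\tau=\tau^\alpha/\varepsilon=\bar e^\beta .
\]
If the chosen $\varepsilon$ exceeds $\varepsilon_0$, the estimates hold because their left sides are bounded. If it is zero, let $\varepsilon\to+0$ instead, with the same relation between $\tau$ and $\varepsilon$. The last assertion is the case $\eta=0$. \qed

Even for a degeneracy of the kind considered in \cite{MMH}, the delay produces conditions at the neighbouring instants. Let $\Delta^{\dot x}_\eta L_x(t)$ be the change of $L_x$ along $\bar x$ when $\eta$ is added to the argument $\dot x$. Define the other increments below in the same way.

\textbf{Corollary 4.1.} Let $L\in C^{1,1}$ and $\varphi\in C^2$, and let $\bar x$ be a local minimum of radius $R$. Let $\theta\in(t_0,t_1-h)$, and suppose that $\theta+h\mathbb Z$ contains neither $t_0$, nor $t_1$, nor a corner of $\bar x$. Let $\eta_1,\dots,\eta_\nu\in\R^n$ be a balanced family in the set $Z$ of the one-point chain $\theta$. Then
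\begin{gather}
\sum_i\lambda_i\big(\Delta^{\dot x}_{\eta_i}L_x(\theta)+\Delta^{\dot y}_{\eta_i}L_y(\theta+h)\big)=0,\label{c1}\\
\sum_i\lambda_i\Delta^{\dot y}_{\eta_i}L_x(\theta+h)=0,\label{c2}\\
\sum_i\lambda_i\Delta^{\dot x}_{\eta_i}L_y(\theta)=0\qquad\text{if }\theta>t_0+h.\label{c3}
\end{gather}

\textbf{Proof.} The full chain through $\theta$ satisfies $(H_*)$. Let $\xi^i$ have the block $\eta_i$ at $\theta$ and zero blocks elsewhere. Its excess equals that of $\eta_i$ for the one-point chain, so it is zero. The three equalities are the blocks of \eqref{new1} at $\theta$, $\theta+h$ and $\theta-h$. \qed

For $\nu=2$, equality \eqref{old} is the scalar product of \eqref{c1} with $\eta_1$. Thus one scalar equality is replaced by up to $3n$.

\section{Necessary and sufficient conditions under degeneracy of a given order}

In this section $L\in C^\infty$, and $\bar x$ is an extremal of class $C^\infty$ near the points and ends of a fixed chain. We also assume that
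\begin{equation}\label{coer}
L(t,x,y,u,v)\ge\Theta(|u|),\qquad\Theta(\rho)/\rho\to\infty\quad(\rho\to\infty),
\end{equation}
with a continuous $\Theta$, whenever $(x,y)$ is within a fixed distance of $(\bar x(t),\bar x(t-h))$.

Let $k\in\{1,2,\dots,\infty\}$. Put $\gamma(s)=|s|^k$, with $\gamma\equiv0$ for $k=\infty$. Consider smooth curves $\xi^1(s),\dots,\xi^\nu(s)$ whose values at $0$ are distinct and nonzero. Let $I_0$ be the set of those $i$ for which there is a relation $\sum_jc_j\xi^j(0)=0$ with all $c_j\ge0$ and $c_i>0$. We say that the Weierstrass condition has a \emph{constant-rank degeneracy of order $2k$} along these curves if the following holds for $s\in J$.

(A) $E(s,\xi^i(s))\le C\gamma(s)^2$ for all $i$, and on each bounded set of $\xi$, with some $c>0$,
\begin{equation}\label{wells}
E(s,\xi)\ge c\min\Big\{|\xi|^2,\ \gamma(s)^2+\min_i|\xi-\xi^i(s)|^2\Big\}.
\end{equation}

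(B) The space $\mathcal V(s)=\operatorname{span}\{\xi^i(s):i\in I_0\}$ has constant dimension.

Condition (B) is automatic if the vectors $\xi^i$ are constant, as they are in \cite{MMH}. The case $k=\infty$ is a degeneracy on an interval. Write $G^i(s)=G(s,\xi^i(s))$, and consider the following conditions near $s=0$:
\begin{align}
\sum_{i\in I_0}c_i(s)G^i(s)&=O(\gamma)&&\text{for all smooth $c_i$ with }\sum_{i\in I_0}c_i\xi^i\equiv0,\label{C1}\\
[\xi^i(s),\xi^j(s)]_s&=O(\gamma)&&\text{for }i,j\in I_0,\label{C2}\\
[\xi^i(s),\xi^j(s)]_s&=O(\gamma^{1/2})&&\text{for }i\in I_0,\ j\notin I_0.\label{C3}
\end{align}
For finite $k$ they say that the derivatives of the left sides at $0$ of orders less than $k$, $k$ and $\lceil k/2\rceil$, respectively, are zero. For $k=\infty$ they say that the left sides vanish near $0$.

The functional
\[
S_K(x)=S(x)+K\int_{t_0}^{t_1}|x-\bar x|^2dt
\]
has the same functions $E$ and $G$ as $S$. A condition expressed through $E$ and $G$ therefore cannot distinguish $S$ from $S_K$. In this sense the next theorem shows that \eqref{C1}--\eqref{C3} is a complete list.

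\textbf{Theorem 5.1.} Under the assumptions of this section, let the Weierstrass condition have a constant-rank degeneracy of order $2k$.

(i) Conditions \eqref{C1}--\eqref{C3} hold if and only if there are $K\ge0$ and $r'>0$ such that $\bar x$ is a strong local minimum of $S_K$ among the admissible functions equal to $\bar x$ outside the $r'$-neighbourhood of the chain. In particular, they are necessary for a strong local minimum of $S$.

(ii) Suppose also that $k<\infty$ and the chain is full. Suppose that for all $\rho,r''>0$ there is $c>0$ such that every full chain at distance at least $r''$ from $\theta_1+h\mathbb Z$ has excess at least $c|\xi|^2$ for $|\xi|\le\rho$. Then \eqref{C1}--\eqref{C3} hold if and only if, for some $K$, $\bar x$ is a strong local minimum of $S_K$ among all admissible functions.

\textbf{Proof.} We shrink $J$ whenever necessary.

\emph{Necessity.} Passing from $S$ to $S_K$ adds $K|X-\bar X(s)|^2$ to $F$, so the results of Sections 2--4 apply with $R=\infty$ and $\alpha=1$. We may assume $I_0\ne\emptyset$. Adding the relations in the definition of $I_0$ gives a relation among the $\xi^i(0)$, $i\in I_0$, with all coefficients positive. By (B), the space of relations among the $\xi^i(s)$, $i\in I_0$, depends smoothly on $s$. Hence these vectors form a balanced family with smooth positive weights $\lambda_i(s)$.

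By (A), $e(s)$ and all $E(s,\xi^j(s))$ are $O(\gamma^2)$. Theorem 4.2, applied at each $s$, gives \eqref{C2} and \eqref{C3}.

For finite $k$, Lemma 3.3 with $\tau=|s|^{k+1/2}$ gives $|\int_0^sm|\le C|s|^{k+1/2}$. As $m$ is smooth, Taylor's formula yields $m=O(|s|^k)$. For $k=\infty$, the same lemma with $\tau\to0$ gives $m=0$ near $0$. The argument also applies to the normalized weights $\lambda_i+\mu c_i$, where $c_i$ is as in \eqref{C1} and $\mu>0$ is small. Subtraction gives \eqref{C1}.

\emph{Sufficiency in} (i). We use the classical device of adding a total derivative to the integrand. It has a quadratic part for the indices in $I_0$ and a nonquadratic part for the others.

\emph{Step 1.} Let $\Pi_0(s)$ be the orthogonal projection onto $\mathcal V(s)$, and let $\Pi=\mathrm{Id}-\Pi_0$. Choose $I_1\subset I_0$ such that the $\xi^i(s)$, $i\in I_1$, form a basis of $\mathcal V(s)$. Define $\Lambda(s)$ by $\Lambda\xi^i=G^i$ for $i\in I_1$ and $\Lambda\Pi=0$. Put
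\[
A=\Lambda+\Lambda^T-\tfrac12\Pi_0(\Lambda+\Lambda^T)\Pi_0 .
\]
This matrix is symmetric and smooth in $s$. By \eqref{C2},
\[
A\Pi_0-\Lambda=\tfrac12\Pi_0(\Lambda^T-\Lambda)\Pi_0=O(\gamma).
\]
By \eqref{C1}, $G^i-\Lambda\xi^i=O(\gamma)$ for all $i\in I_0$. Hence
\begin{equation}\label{A1}
G^i-A\xi^i=O(\gamma),\qquad i\in I_0 .
\end{equation}
For $i\in I_1$ and $j\notin I_0$, symmetry of $A$ and \eqref{C3} give
\[
\xi^i\cdot(G^j-A\xi^j)=[\xi^i,\xi^j]_s+O(\gamma)=O(\gamma^{1/2}).
\]
Consequently, for all $q\in\R^d$,
\begin{equation}\label{A2}
|q\cdot(G^j-A\xi^j)|\le C\big(|\Pi q|+\gamma^{1/2}|q|\big),\qquad j\notin I_0 .
\end{equation}

\emph{Step 2.} No convex combination of the $\xi^j(0)$, $j\notin I_0$, lies in $\mathcal V(0)$. Otherwise, adding a large multiple of the positive relation on $I_0$ would give a nonnegative relation involving an index outside $I_0$. By separation there is $b_0\perp\mathcal V(0)$ with $b_0\cdot\xi^j(0)\ge3$ for all $j\notin I_0$. Put $b(s)=\Pi(s)b_0$. We may assume that $b\cdot\xi^j\ge2$ for these $j$ and that $\gamma\le1$ on $J$. Choose $\kappa>0$ with $2\kappa|\xi^j(s)|\le1$ for all $j$ and $s$, and define
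\[
l=b\cdot q,\qquad\varrho=\big(l^2+\kappa^2|\Pi q|^2+\kappa^2\gamma|q|^2\big)^{1/2},\qquad\Phi(s,q)=l\varrho .
\]
With the convention $l/\varrho=0$ when $\varrho=0$, put
\[
\Phi_s=l_s\varrho+\frac{l}{2\varrho}(\varrho^2)_s,\qquad
\Phi_q=\Big(\varrho+l\,\frac{l}{\varrho}\Big)b+\kappa^2\frac l\varrho\,(\Pi q+\gamma q).
\]
Along any continuous piecewise $C^1$ curve $q(s)$, the function $\Phi$ is absolutely continuous, with derivative $\Phi_s+\Phi_q\cdot\dot q$ almost everywhere. To see this, differentiate $l(\varrho^2+\mu)^{1/2}$ and let $\mu\to+0$. Dominated convergence applies because $|l|\le\varrho$.

Since $\gamma$ is Lipschitz, $|\Phi_s|\le C|q|^2$ and $|\Phi_q|\le C|q|$. Moreover,
\begin{equation}\label{Phi}
\begin{aligned}
|\Phi_q\cdot\xi^i|&\le C\gamma|q|,&&i\in I_0,\\
\Phi_q\cdot\xi^j&\ge\varrho\ge\tfrac\kappa2\big(|\Pi q|+\gamma^{1/2}|q|\big),&&j\notin I_0 .
\end{aligned}
\end{equation}
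The first line holds because $b$ and $\Pi q$ are orthogonal to $\xi^i$. In the second, the term containing $b$ is at least $2\varrho$, and the other term is at most $2\kappa\varrho|\xi^j|\le\varrho$ in absolute value.

\emph{Step 3.} Put $\Psi=K_1\Phi-\frac12q\cdot Aq$ and $g(s,q,\xi)=q\cdot G(s,\xi)+\Psi_q\cdot\xi$. If $K_1$ is large, then \eqref{A1}--\eqref{Phi} give
\[
g(s,q,0)=0,\qquad g(s,q,\xi^i(s))\ge-C\gamma|q|\quad\text{for all }i .
\]
On bounded sets, $g$ is Lipschitz in $\xi$ with constant $C|q|$.

Let $\widetilde D=D+\Psi_s+\Psi_q\cdot\xi$. By \eqref{coer} there is $\rho_0$ such that $\widetilde D\ge0$ for small $q$ and $|\xi|\ge\rho_0$. Indeed, $F$ grows superlinearly in $\xi$, and the other terms grow at most linearly. For $|\xi|\le\rho_0$ let $\mu\ge0$ be the square root of the minimum in \eqref{wells}. Then $g\ge-C\mu|q|$, and \eqref{rem1} gives, for a suitable $K$,
\begin{equation}\label{ver}
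\widetilde D\ge c\mu^2-C\mu|q|-C|q|^2\ge-K|q|^2 .
\end{equation}
If $q(\pm r)=0$, the integral of $\widetilde D$ along $q$ equals $\Delta(q)$. This proves (i).

\emph{Sufficiency in} (ii). For all but finitely many $s\in[-h/2,h/2]$, the set $(\theta_1+s+h\mathbb Z)\cap(t_0,t_1)$ is a full chain. Let $D(s,q,\xi)$ be the function associated with it; on $J$ this agrees with our earlier notation. Since $\bar x$ is an extremal, for every admissible $x$ the difference $S(x)-S(\bar x)$ is the integral of $D$ over $[-h/2,h/2]$, where $q(s)$ lists the values of $x-\bar x$ on the chain.

Replace $\Psi$ by $\zeta\Psi$, where $\zeta$ is smooth, is supported inside $J$, and equals $1$ for $|s|\le r/2$. Its total derivative has integral zero. For $|s|\le r/2$, estimate \eqref{ver} is unchanged. For the other $s$ and bounded $\xi$, the additional assumption and the bound $|G|\le C|\xi|$ give \eqref{ver} with $\mu=|\xi|$. Large $\xi$ are handled by \eqref{coer} as before. All constants are uniform, because $\dot{\bar x}$ and the lengths of the chains are bounded. Integration completes the proof. \qed

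\section{Sharpness of the smoothness assumptions}

\textbf{Theorem 6.1.} The following assertions hold already for strong local minima with $n=2$.

(i) If a modulus $\omega$ violates \eqref{crit}, then each of \eqref{new1} and \eqref{new2} can fail under $(H_\omega)$.

(ii) For $(\sqrt5-1)/2<\alpha\le1$, the exponent $\beta$ in \eqref{q2} cannot be increased.

(iii) For every $\alpha\in(0,1)$, equality \eqref{new1} can fail if $C^{1,1}$ is replaced by $C^{1,\alpha}$ in $(H_*)$.

(iv) Equality \eqref{new1} can fail when $L,L_{\dot x},L_{\dot y}\in C^1$ and $\bar x,\varphi\in C^2$, which are the smoothness assumptions of \cite[Theorem 6.1]{MMH}.

\textbf{Proof.} We take $[t_0,t_1]=[-\frac12,\frac12]$, $h=\frac34$, and the full chain $\theta_1=0$. The integrands do not depend on the delayed arguments. Let $x=(x_1,x_2)$, let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors, and put $\psi(u)=u^2/(1+u^2)$. Except in (iii), the boundary data are zero, $\bar x=0$ and $z=\|x_2\|_C$. Except in (ii), the balanced family is $\pm\mathbf e_1$.

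(i) There is $\kappa>0$ with $\omega(u\omega(u))\ge\kappa u$ for small $u$. Put $c=\min\{1/3,\kappa/4\}$ and $\Omega(u)=\int_0^{|u|}\omega$. Then $\Omega$ is convex, $\Omega\in C^{1,\omega}$, and $\Omega(u)\ge\frac12u\omega(u)$ for $u\ge0$. Consider
\[
L=\Omega(\dot x_2)+\psi(\dot x_1)\big(\Omega(t)+cx_2\big).
\]
Here $\pm\mathbf e_1\in Z$ and $m(0)=\frac c2\mathbf e_2\ne0$. Define $\rho\ge0$ by $\Omega(\rho)=cz$, so that $z\ge\rho\omega(\rho)$. The second term of $L$ is nonnegative for $|t|\ge\rho$ and is always at least $-cz$. By Jensen's inequality, for small $z$,
\[
S(x)\ge\Omega(z)-2cz\rho\ge\tfrac12z\,\omega(\rho\omega(\rho))-2cz\rho\ge0 .
\]
Thus \eqref{new1} fails at a strong local minimum.

For \eqref{new2}, write $u_-=\max\{-u,0\}$ and consider
\[
L=\Omega((\dot x_2)_-)+\Omega(x_1)(1+\dot x_1^2)+cx_1\dot x_2 .
\]
Here $\pm\mathbf e_1,\mathbf e_2\in Z$ and $[\mathbf e_1,\mathbf e_2]_0=c$. Put $a=\|x_1\|_C$ and $\tau=\int(\dot x_2)_-=\frac12\int|\dot x_2|$. The integral of the second term is at least
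\[
2\int\Omega(x_1)|\dot x_1|\,dt\ge4\int_0^a\Omega(u)\,du\ge\tfrac23a^2\omega(a).
\]
Hence $S(x)\ge\frac12\tau\omega(\tau)+\frac23a^2\omega(a)-2ca\tau$. If $\tau\le a\omega(a)$, the second summand dominates the third. Otherwise $\omega(\tau)\ge\kappa a$ for small $a$, and the first summand does so.

(ii) With $w=\dot x_1^2-1$, take
\[
L=|\dot x_2|^{1+\alpha}+\psi(\dot x_1)\big(|t|^{1+\alpha}+|w|^{1/\beta}+\tfrac12wx_2\big).
\]
Since $1/\beta\ge4$, we have $L\in C^{1,\alpha}$. Also $|w|^{1/\beta}-\frac12|w|z\ge-\mu$, where $\mu=(z/2)^{1/(1-\beta)}$. As $1-\beta=(2+\alpha)/(1+\alpha)^2$,
\[
S(x)\ge z^{1+\alpha}-2\mu^{1+1/(1+\alpha)}=z^{1+\alpha}-2(z/2)^{1+\alpha}\ge0 .
\]
For the balanced pair $\pm\sqrt{1+w}\,\mathbf e_1$ with small $w>0$, the quantities $e(0)$ and $|m(0)|$ have the exact orders $w^{1/\beta}$ and $w$.

(iii) Put
\[
\chi(t)=\int_0^{|t|}\frac{du}{\log(1/u)}\quad(|t|<1),\qquad g(v)=\int_0^{|v|}\exp(-1/u)\,du .
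\]
These functions are convex, $g\in C^\infty$, and $g'(\chi'(t))=t$. Thus $g(v)\ge uv-\chi(u)$ for $|u|<1$, with equality at $v=\chi'(u)$. Let $b=(1-\alpha)/4$, $c=b/384$, and
\[
L=g(\dot x_2)-t\dot x_2+t^2|x_2-\chi(t)|^{1+\alpha}+c\,\psi(\dot x_1)x_2 .
\]
Since $\chi$ and $t^2\chi'$ are Lipschitz on $[-\frac12,\frac12]$, we have $L\in C^{1,\alpha}$. Take $\bar x=(0,\chi)$, with constant $\varphi$ and the corresponding endpoint. Then $\pm\mathbf e_1\in Z$ and $m(0)=\frac c2\mathbf e_2$. With $q=x_2-\chi$ and $E_0=g(\dot x_2)-t\dot x_2+\chi(t)\ge0$,
\begin{equation}\label{ex3}
S(x)-S(\bar x)\ge\int\big(E_0+t^2|q|^{1+\alpha}\big)dt-c\int(x_2)_-\,dt .
\end{equation}
We show that the right side is nonnegative for small $\|q\|_C$.

We may assume that $x_2$ is negative somewhere. Let $z=\max\{|q(t)|:x_2(t)\le0\}$, and define $\rho>0$ by $\chi(\rho)=z$. Where $x_2\le0$ we have $|t|\le\rho$, so $\int(x_2)_-\le2\rho z$. Put $\ell=\rho^b$. Since $z\ge\rho/(2\log(2/\rho))$, for small $z$ we have $\rho<\ell/2$ and $\rho\chi'(2\ell)\le3z/b$.

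If $|q|\ge z/2$ on $[\ell/2,\ell]$, then
\[
\int t^2|q|^{1+\alpha}dt\ge\tfrac18\ell^3(z/2)^{1+\alpha}\ge\rho z
\]
for small $z$, because $3b+\alpha<1$. Otherwise $\int_{-\ell}^\ell|\dot q|\ge z/2$. In that case put $\mu=b\rho/48$ and use $g(v)\ge uv-\chi(u)$ with $u=t+\mu\operatorname{sgn}\dot q$. For $|t|\le\ell$ this gives
\[
E_0\ge\mu|\dot q|-\mu\big(\chi'(t+\mu)-\chi'(t-\mu)\big).
\]
Therefore
\[
\int_{-\ell}^\ell E_0\,dt\ge\tfrac12\mu z-4\mu^2\chi'(2\ell)\ge\tfrac14\mu z=2c\rho z .
\]
In both cases the right side of \eqref{ex3} is nonnegative.

(iv) Take $L=\dot x_2^2+|x_2|^{4/3}+\psi(\dot x_1)(|t|^{4/3}+x_2)$. Then $\pm\mathbf e_1\in Z$ and $m(0)=\frac12\mathbf e_2$. For small $z$,
\[
S(x)\ge2\int|x_2|^{2/3}|\dot x_2|\,dt-2z^{7/4}\ge z^{5/3}-2z^{7/4}\ge0 .
\]
This completes the proof. \qed

\section{Examples and discussion}

\textbf{Example 7.1.} Let $n=1$ and $h=1$, and consider
\[
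S(x)=\int_0^3\dot x^2\Big[(\dot x^2-1)^2+\big(t-\tfrac32\big)^2+x(t-1)\Big]dt,\qquad x|_{[-1,0]}=0,\quad x(3)=0 .
\]
The function $\bar x=0$ is a weak local minimum, since the bracket is positive when $|x|,|\dot x|\le\frac12$. The excess at $t$ is $\xi^2[(\xi^2-1)^2+(t-\frac32)^2]$. For $\xi\ne0$ it vanishes only at $t=\frac32$, $\xi=\pm1$. Hence conditions that require degeneracy on a set of positive measure do not apply.

If $x$ is supported in an interval of length at most $1$, then $\dot x(t)^2x(t-1)=0$ almost everywhere, so $S(x)\ge0$. Thus $\bar x$ satisfies every necessary condition obtained from variations on one short interval, including all those of \cite{MMH}. However, $L_y=\dot x^2$, and the left side of \eqref{c3} at $\theta=\frac32$ equals $1$. By Corollary 4.1, $\bar x$ is not a strong local minimum.

\textbf{Example 7.2.} Take the interval, delay and chain of Section 6, with zero boundary data. For integers $k\ge1$ and $a,b\ge0$, let
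\[
L=|\dot x|^2|\dot x-\mathbf e_1|^2|\dot x+\mathbf e_1|^2|\dot x-\mathbf e_2|^2+t^{2k}|\dot x|^2+t^ax_2\dot x_1^2+t^bx_1\dot x_2^2 .
\]
The extremal $\bar x=0$ satisfies the assumptions of Theorem 5.1(ii) with the constant curves $\mathbf e_1,-\mathbf e_1,\mathbf e_2$. The first two correspond to $I_0$. We have
\[
G(s,\mathbf e_1)+G(s,-\mathbf e_1)=2s^a\mathbf e_2,\qquad[\mathbf e_1,-\mathbf e_1]_s=0,\qquad[\pm\mathbf e_1,\mathbf e_2]_s=\pm s^b-s^a .
\]
So $\bar x$ is a strong local minimum of $S_K$ for some $K$ if and only if $a\ge k$ and $2b\ge k$. The scalar equality \eqref{old} holds for all $a,b,k$. The choice $k=a=2$, $b=1$ shows that the exponent $\frac14$ in \eqref{q2} is attained even by polynomial integrands.

Comparison with \cite{MMH} leads to the following conclusions.

(a) Its equality conditions are contained in Theorem 4.1. Under $(H_*)$, or under $(H_\omega)$ with \eqref{crit}, they extend to \eqref{new1} and \eqref{new2}. By Theorem 6.1(iv), the smoothness assumed in \cite{MMH} is not enough for this extension.

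(b) Under the assumptions of Section 5, degeneracy at a point and degeneracy on an interval are covered by the same conditions \eqref{C1}--\eqref{C3}, and these admit a converse.

(c) The one-sided inequalities of \cite[Theorem 6.1(i)]{MMH}, which also apply at corners and endpoints, are not treated here. Theorem 5.1 also leaves open the cases where the curves $\xi^i$ have different orders of degeneracy or the rank in (B) changes.

\end{document}
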